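# A Vanishing Safety Buffer for Safe Adaptive Control by Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive control under output constraints when only the output is measured. The plants are square and nonlinear, with any strict relative degree, an unknown constant invertible high-frequency gain, and stable internal dynamics that are linear in the internal state. The uncertainty need not be matched. The reference is any smooth safe signal with bounded derivatives that starts at the strictly safe initial output, and it may later lie on the boundary of the safe set. We keep the output strictly safe and make it converge to the reference. The safety buffer tends to zero, the controller gains remain finite, and the reference needs no excitation.

Two problems are solved. In the first, the relative degree, a regressor, and bounds on the plant and its initial state are known. In the second, the bounds, order and relative degree are unknown, the regressor belongs to a countable list, and the nonlinearity grows subcritically in the output derivatives. A single controller then succeeds after finitely many restarts. An infinite-dimensional version needs no parametrization, provided the nonlinearity is also time-invariant and smooth with polynomially bounded derivatives. Measurements are noise-free and inputs are unconstrained throughout.

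## I. Introduction

A safety filter designed for a known plant often steers it along the boundary of the safe set. An adaptive controller cannot simply follow such a trajectory, because any tracking error of the wrong sign is a violation. It must keep a buffer. The basic question is whether this buffer can eventually be removed without exciting the plant persistently and without letting a gain grow unboundedly.

Fisher, Autenrieb and Annaswamy [1] come close for plants with measured state, matched uncertainty and a known parameter set. Their buffer decays without excitation to a preselected $\delta>0$. Their analysis needs $\delta$ to be positive, and the interpolation in their safety filter eventually has slope $3/\delta$. They leave unmatched uncertainty and output feedback open. The follow-up [2] also uses state feedback, with a margin that depends on parameter bounds.

Adaptive barrier functions [3]–[5] likewise need the state. Least-squares uncertainty sets reduce their conservatism [6] and remove it under persistent excitation [7]. Exact batch identification is used in [8], and in [9] for output regulation of linear strict-feedback plants. Model-based observers give output-feedback safety in [10]. The nonovershooting design of [11] uses a known model and allows a small overshoot under output feedback.

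Switching control [12] and funnel control [13], [14] need little model knowledge and only the output, but they leave a positive tolerance. Exact funnel tracking has been obtained with output derivatives, using either a funnel that shrinks to zero [15], which makes the sensitivity to the error unbounded, or an internal model of the reference [16].

Our buffer is driven by the largest input error that the current least-squares uncertainty permits along the reference. The contributions are the following.

1. For the plant class (4) with known bounds, we obtain safety at all times and a buffer that tends to zero, by output feedback and with finite gain (Theorems 1 and 2).
2. Under a growth condition, one controller does this without any bound on the parameters or initial state, and without knowing the order, relative degree or control directions (Theorem 3). Corollary 1 removes the parametrization for a class of smooth nonlinearities.
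3. Among stabilizable square linear plants with a strict relative degree, this controller succeeds exactly on those for which a controller knowing the model and state could always succeed (Proposition 1). At finite gain, no decay rate can in general be prescribed for the error (Proposition 2).

Our constraints act on the measured output and our references are smooth. The results therefore do not contain those of [1], which allow general state constraints.

Several ingredients are borrowed. The augmented error is classical [17]. Regressors evaluated along a desired trajectory come from [18], input integrators in adaptive output feedback appear in [19], and short tests of the high-frequency gain appear in [20]. The uncertainty width is the one familiar from linear bandits [21]. Restarting after a failed test follows [12], [22], and kernel regressors are used for adaptation in [23]. The new step is to combine these into an error bound that holds at every instant under output feedback and still tends to zero at fixed gain.

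Section II states the two problems, and Sections III and IV solve them. Section V gives examples and limits. The proofs are in the Appendix.

## II. Preliminaries and Statement of the Problem

### II.A. Definitions and Notation

We write $|\cdot|$ for Euclidean and Hilbert norms, and for the Hilbert–Schmidt norm of linear maps into Euclidean space. The $L^2$ norm in time is $\|\cdot\|$, and $*$ denotes the adjoint. Let
$$s=d/dt,\qquad L=s+1,\qquad J^ly=(y,\dot y,\dots,y^{(l-1)}).$$
A proper transfer function applied to a signal means its response from zero initial state. This includes negative powers of $L$.

**Definition 1 (Regressor).** A *regressor* is a $C^{\rho+1}$ map $\psi:[0,\infty)\times\mathbb R^{m\rho}\to\mathcal H$ into a real Hilbert space with the following property. For each bounded $E\subset\mathbb R^{m\rho}$, the map $\psi$ and its partial derivatives of order at most $\rho+1$ have relatively compact range on $[0,\infty)\times E$.

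For $\mathcal H=\mathbb R^p$ this only asks for boundedness, and the controller of Section III is then finite-dimensional.

**Definition 2 (Finite Gain).** A controller $\dot X=F_c(t,X,y)$, $u=H_c(t,X,y)$ has *finite gain* if $F_c$ and $H_c$ are Lipschitz in $(X,y)$ on bounded sets, uniformly in $t$.

Together with boundedness of $X$, this excludes discontinuous feedback, division by a vanishing buffer, and gains that grow without bound in time.

### II.B. Safe References and Corridors

The safe set is
$$S=\{y\in\mathbb R^m:\ h_i(y)\ge0\ \text{for all } i\},\tag{1}$$
with finitely many smooth $h_i$. A point is *strictly safe* if all $h_i$ are positive there.

**Assumption 1.** At each $y\in S$ there is a vector $a$ with $\nabla h_i(y)^\top a>0$ whenever $h_i(y)=0$.

**Assumption 2.** The reference $y_m:[0,\infty)\to S$ is smooth, and $y_m(0)$ is strictly safe. The reference and each of its derivatives have known bounds and are available at the current time.

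Thus $S$ may be nonconvex and have corners. The reference may come from a planner, or from a reference model with a smooth safety filter. No preview is used.

**Lemma 1.** For every $\Delta>0$ there are $\varepsilon>0$ and a signal $n_S(t)$, a smooth function of $y_m(t)$, such that the *corridor*
$$\mathcal O(t)=\{y_m(t)+b(n_S(t)+\nu):\ 0<b<\varepsilon,\ |\nu|<1\}\tag{2}$$
has the following properties:

(a) $y_m(0)\in\mathcal O(0)$, and every point of $\mathcal O(t)$ is strictly safe and at distance less than $\Delta$ from $y_m(t)$.

(b) For every $t_0$ and $y_0\in\mathcal O(t_0)$ there are $\varepsilon_0>0$ and smooth signals $c_0,n$ on $[t_0,\infty)$, available in real time with known bounds on each derivative. They satisfy $c_0(t_0)=y_0$, $n=0$ on $[t_0,t_0+1]$, $c_0=y_m$ after $t_0+3$, and
$$|y-c_0(t)-bn(t)|<b\le\varepsilon_0\ \Longrightarrow\ y\in\mathcal O(t).\tag{3}$$

### II.C. Statement of the Problem

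The plant is
$$y^{(\rho)}=Gu+H\eta+f_1(t,\xi),\qquad \dot\eta=Q\eta+f_2(t,\xi),\qquad \xi=J^\rho y,\tag{4}$$
where $u,y\in\mathbb R^m$ and $\rho\ge1$. Its state is $x=(\xi,\eta)$, and only $y$ is measured. We take $y(0)=y_m(0)$. The rest of $x(0)$ is unknown, as are the constant matrices $G,H,Q$.

**Assumption 3.** $G$ is invertible, $Q$ is Hurwitz, and $f=(f_1,f_2)=\Theta\psi$ for a regressor $\psi$ and an unknown bounded linear map $\Theta$.

By enlarging $\psi$, we assume that it contains $\xi$ as a block. An input that tracks $y_m$ exactly from a suitable state is
$$u_m=G^{-1}\big(y_m^{(\rho)}-H\eta_m-f_1(t,J^\rho y_m)\big),\qquad \dot\eta_m=Q\eta_m+f_2(t,J^\rho y_m).\tag{5}$$

Fix $\Delta>0$. The *safety objective* is that $y(t)$ be strictly safe and $|y(t)-y_m(t)|<\Delta$ for all $t\ge0$. The *control objective* is that all plant and controller signals be bounded, $y-y_m\to0$, and $u-u_m\to0$.

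**Problem 1 (Known Bounds).** Meet both objectives when $\rho$ and $\psi$ are known, together with an integer $\kappa$ and a number $R$ such that
$$\dim\eta,\ |G|,\ |G^{-1}|,\ |H|,\ |Q|,\ |\Theta|\le\kappa,\qquad |e^{Qt}|\le\kappa e^{-t/\kappa},\qquad |x(0)|\le R.\tag{6}$$

**Problem 2 (No Bounds).** Meet both objectives knowing only a countable list that contains $(\rho,\psi)$.

In both problems the controller must have finite gain after some finite time.

**Remark 1.** For any desired output $y_*$, safe or not, the control objective gives $\limsup|y-y_*|=\limsup|y_m-y_*|$. The asymptotic tracking error, the counterpart of $M$ in [1], is thus exactly that of the known-parameter design.

## III. Safe Adaptive Control with Known Bounds

This section solves Problem 1. We use only that $y(0)\in\mathcal O(0)$, and the initial time plays no role. Take $c_0,n,\varepsilon_0$ from Lemma 1(b).

The design has one bandwidth parameter $k$. Constants $C$, and the meaning of "large $k$", depend only on $m,\rho,\psi,\kappa,R,\varepsilon_0$ and the bounds on $c_0,n$ and their derivatives. They do not depend on $k$ or on the plant satisfying (6).

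### III.A. Start-Up

Set $r=2\rho$ and generate the input by
$$u=L^{-\rho}v.\tag{7}$$
Apply $v=e_1,\dots,e_m,0$ on consecutive intervals of length $1/k$, where the $e_i$ are the unit vectors. This ends at $t_1=(m+1)/k$. On interval $i$, interpolate $y$ at $r+1$ equally spaced points, including the endpoints, by a polynomial $\pi_i$ of degree at most $r$.

Let $G_0$ have columns $\pi_i^{(r)}-\pi_{m+1}^{(r)}$ for $i\le m$. Let $p$ be the polynomial of degree less than $r$ with $J^rp(t_1)=J^r(\pi_{m+1}-c_0)(t_1)$. For $t\ge t_1$ set
$$c(t)=c_0(t)+\chi\big((t-t_1)/\tau\big)\,p(t).\tag{8}$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. The number $\tau>0$ is chosen below.

**Lemma 2.** There is a constant $C_1$ such that, for large $k$ and every plant satisfying (6),
$$|y-c_0|<\varepsilon_0/4\ \text{ on }[0,t_1],\qquad |G_0^{-1}|\le2\kappa,\qquad |J^rp(t_1)|\le C_1.\tag{9}$$
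Moreover, $|x|+|J^\rho u|\le C$ on $[0,t_1]$, and
$$|G_0-G|\le C/k,\qquad |(y-c)^{(j)}(t_1)|\le Ck^{j-r-1}\quad(0\le j<r).$$

Choose $\tau\le\frac12$ with $C_1(e^\tau-1)\le\varepsilon_0/4$, and take $k$ large enough that $t_1\le\frac12$. Whenever (9) holds, $|c-c_0|\le\varepsilon_0/2$, and $c=c_0$ wherever $n\ne0$. Hence (3) gives
$$|y-c(t)-bn(t)|<b\le\varepsilon_0/2\ \Longrightarrow\ y\in\mathcal O(t).\tag{10}$$
Also, $c$ and its derivatives have bounds independent of $k$. From here on, time is measured from $t_1$.

### III.B. Adaptive Control Design

For any $C^r$ signal $y_a$, write $\psi[y_a](t)=\psi(t,J^\rho y_a(t))$ and
$$\Phi[y_a]=\Big((L^i\psi[y_a])_{i=-\kappa}^{\rho},\ (L^{-i}v)_{i=1}^{\kappa},\ (t^ie^{-t})_{i=0}^{\kappa-1},\ k^{-1}y_a^{(r)}\Big).\tag{11}$$
The second and third blocks do not depend on $y_a$.

**Lemma 3.** There is a constant $\kappa_1$ such that, for large $k$, every plant satisfying (6) obeys
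$$G_0v=y^{(r)}+\theta_*\Phi[y]\tag{12}$$
with a constant $\theta_*$ satisfying $|\theta_*|^2+1\le\kappa_1^2$.

Choose a strictly proper scalar function $K=N/D$, with $D$ monic of degree $r$ and without roots on the imaginary axis, such that all roots of $s^rD+N$ have real part below $-1$. For example, take the quotient and remainder of $(s+2)^{2r}$ divided by $s^r$, and perturb the quotient slightly if needed.

Let $g$ be the impulse response of $T=D/(s^rD+N)$. Since $T$ has relative degree $r$, there is $\gamma\ge1$ with
$$|g^{(j)}(t)|\le\gamma\frac{t^{r-1-j}e^{-t}}{(r-1-j)!}\quad(0\le j<r),\qquad |g^{(r)}(t)|\le\gamma e^{-t}.\tag{13}$$
Write $\mathcal T=T(s/k)$. With the buffer $b(t)$ of Section III.C, define
$$y_s=c+bn,\qquad z=y-y_s,\qquad \Phi_s=\Phi[y_s],\qquad \zeta=\mathcal T\Phi_s.\tag{14}$$
The control law, augmented error and adaptive law are
$$G_0v=y_s^{(r)}+\hat\theta\Phi_s-k^rK(s/k)z,\tag{15}$$
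$$e_a=k^rz+\hat\theta\zeta-\mathcal T[\hat\theta\Phi_s],\tag{16}$$
$$\dot{\hat\theta}=-e_a(P\zeta)^*,\qquad \dot W=-\tfrac12P\zeta\zeta^*W,\qquad P=WW^*,\tag{17}$$
with $\hat\theta(0)=0$ and $W(0)=I$. This is least squares in square-root form: $\dot P=-P\zeta\zeta^*P$ and $P^{-1}=I+\int_0^t\zeta\zeta^*$. We measure $W$ in the operator norm, which is at most one.

### III.C. Vanishing Safety Buffer

The buffer is the output of a chain of first-order filters,
$$b=k^{-r}\beta_0,\qquad \dot\beta_j=k(\beta_{j+1}-\beta_j),\quad \beta_j(0)=1\quad(0\le j<r),\qquad \beta_r=w,\tag{18}$$
driven by
$$w=8\gamma\kappa_1\,|W^*\Phi[c]|+k^{-1/2}\mathcal M\bar\beta,\qquad \bar\beta=\sum_{j<r}\beta_j,\qquad \mathcal M=1+\frac1{s+1/2}.\tag{19}$$
The signals $\beta_j$ and $w$ are positive. The first $r$ derivatives of $b$ are linear combinations of them, so $\Phi[c]$, $\Phi_s$ and $y_s^{(r)}$ are computable. After the start-up, $y$ is never differentiated. The controller (7), (14)–(19) has no algebraic loop, and it has finite gain by Definition 1.

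Our first theorem makes no reference to a plant.

**Theorem 1.** Let $k$ be large and let (9) hold. Drive the controller (7), (14)–(19) by an arbitrary continuous signal $y$. If the controller state is bounded and $\bar\beta\le\sqrt k$ on $[0,\infty)$, then $w$, $\bar\beta$ and $b$ tend to zero.

The main result for Problem 1 is the following.

**Theorem 2.** Let Assumptions 1–3 hold and let $k$ be large. For every plant satisfying (6), the start-up followed by the finite-gain controller (7), (14)–(19) has these properties:

(a) the solution exists for all time, and the plant and controller states are bounded by a constant $\bar X$ that depends only on the design data and $k$;

(b) $|y-y_s|\le b/2$ and $\bar\beta<\sqrt k$ at all times after the start-up;

(c) $y(t)\in\mathcal O(t)$ at all times, so the safety objective is met;

(d) $b\to0$, and the control objective is met.

**Remark 2.** The required $k$ may be large when the bounds in (6) are loose or the corridor is narrow. It is fixed once, and the limiting error is zero for every admissible choice.

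### III.D. Intuition Behind the Buffer

A small tracking error does not show that the plant has been learned, since the reference may be about to enter an unexplored region. The quantity $\kappa_1|W^*\Phi[c]|$ bounds the feedforward error along $c$ for every parameter in the least-squares ellipsoid. It therefore rises before a tracking error appears. By (13), the impulse response of the filter (18) dominates that of the tracking loop up to the factor $\gamma$, so the buffer stays ahead of the error.

Output feedback forces us to use $\Phi_s$ in place of the unmeasured $\Phi[y]$. The difference perturbs the regression and could invalidate the ellipsoid. The extra states in (7) provide enough smoothness to move all derivatives of $z$ onto the filter $\mathcal T$. The perturbation is then small relative to $e_a$ in $L^2$, and an ellipsoid of fixed radius stays valid forever.

## IV. Safe Adaptive Control without Prior Bounds

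This section solves Problem 2. Global output feedback generally requires a restriction on growth in the unmeasured variables [24]. We use the following one.

**Assumption 4 (Subcritical Growth).** There is $\sigma\in[0,\rho)$ such that, for $y$ in any bounded set and uniformly in $t$,
$$|f(t,\xi)|\le a\Big(1+\sum_{j=1}^{\rho-1}|y^{(j)}|^{\sigma/j}\Big).\tag{20}$$
The constant $a$ may depend on the bounded set. Neither $a$ nor $\sigma$ need be known.

### IV.A. Restarting the Controller

Arrange the list as a sequence $(\rho_j,\psi_j)_{j\ge1}$ in which each entry occurs infinitely often. Stage $j$ begins at a time $T_j$ with $y(T_j)\in\mathcal O(T_j)$, where $T_1=0$. It applies Lemma 1(b) at that point and runs the design of Section III afresh, with
$$(\rho,\psi)=(\rho_j,\psi_j),\qquad \kappa=j,\qquad R=j\Big(1+\sup_{t<T_j}|u(t)|\Big).$$
The supremum is zero for $j=1$. The bandwidth is chosen large enough for Theorems 1 and 2, and so that $k^{1/2-r}\le\varepsilon_0/2$.

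The stage ends, and the next begins, as soon as one of these events occurs:

1. During the start-up, $|y-c_0|$ reaches $\varepsilon_0/4$.
2. At the end of the start-up, (9) fails.
3. Afterwards, $|z|$ reaches $3b/4$, or $\bar\beta$ reaches $\sqrt k$, or the norm of the controller state reaches $\bar X+1$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Consider any plant (4) satisfying Assumptions 3 and 4 with $(\rho,\psi)$ in the list, and any initial state with $y(0)=y_m(0)$. Then:

(a) the solution exists for all time and the safety objective is met;

(b) the number of stages is finite and bounded in terms of the list, the plant, its initial state and a bound on $\sup|y_m|+\Delta$;

(c) the controller has finite gain after the last start-up;

(d) the buffer tends to zero and the control objective is met.

**Corollary 1 (No Parametrization).** Under Assumptions 1 and 2, a single controller with infinite-dimensional state gives all conclusions of Theorem 3 for every plant (4) with the following properties. The matrix $G$ is invertible, $Q$ is Hurwitz, and $f=f(\xi)$ is smooth, satisfies Assumption 4, and has polynomially bounded derivatives of every order.

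### IV.B. Intuition Behind the Restarts

The bound $|z|\le b/2$ is a prediction that the controller can test from the output. If the assumed bounds are wrong, the test fails while the output is still strictly safe. A wrong hypothesis may also pass every test forever. This does no harm, because Theorem 1 closes the buffer whichever plant produced the data.

## V. Examples and Discussion

### V.A. Plants Covered

*Linear plants.* A square linear system with strict relative degree $\rho$ is linearly equivalent to (4), with $f_1$ linear and $f_2=\Pi y$ [13, Lemma 3.5]. It is minimum phase when $Q$ is Hurwitz. The list $\{(\rho,\xi)\}_{\rho\ge1}$ therefore covers all such minimum-phase plants with one controller, finite-dimensional in each stage.

*Unmatched nonlinearities.* Add a term $E\varphi(t,y)$ to the state equation of such a plant. Let $E$ be arbitrary and unknown, and let $\varphi$ be known and smooth, bounded with all derivatives for bounded $y$. Differentiating $y$ gives (4), with $\psi$ consisting of $\xi$ and the total time derivatives of $\varphi$ of orders $0,\dots,\rho-1$. Young's inequality gives (20) with $\sigma=\rho-1$.

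*The plants of [1].* Suppose that $F$ is smooth, $B$ has full column rank and $(A,B)$ has equal controllability indices. In terms of its Brunovský output, $\dot x=Ax+B(\Lambda u-F(x)\theta_*)$ then has the form (4) with no $\eta$. Theorem 2 applies to constraints on that output, with no state measurement and no sign condition on the invertible matrix $\Lambda$.

### V.B. Limits of the Results

**Proposition 1.** Consider a stabilizable square linear plant with a strict relative degree that is not minimum phase. There are an initial state and a reference satisfying Assumption 2 for which no input meets both objectives.

Next, let $\psi$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Consider
$$\dot y_1=u_1+\theta\psi(y_2),\qquad \dot y_2=u_2,\qquad \theta\in\{0,1\},\qquad S=\{y_1\ge0\},$$
with the references $y_m(t)=\big(e^{-t},\,3-3\chi(t-t_*)\big)$, $t_*\ge0$.

**Proposition 2.** Suppose that a deterministic controller keeps $|y-y_m|<1$ for both values of $\theta$. Suppose that on $[t_*,t_*+2]$ it has the form in Definition 2, with Lipschitz constant $\ell$ on a set containing both trajectories. Then, for at least one $\theta$,
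$$\sup_{[t_*,\,t_*+2]}|y-y_m|\ge\frac1{4+2\ell e^{2\ell}}.$$

The lower bound does not depend on $t_*$. At a fixed gain, the error bound must therefore be able to reopen at arbitrarily late times. In this example no experiment within the tolerance reveals $\theta$ before $t_*$, so Theorem 2 cannot be obtained by first identifying the plant.

## VI. Conclusions and Future Work

For the plants (4), output feedback with finite gain suffices to maintain output constraints and to recover the known-parameter trajectory and input asymptotically. No excitation of the reference is needed. Under subcritical growth, prior bounds and knowledge of the order and relative degree are unnecessary as well.

The results concern noise-free measurements and unconstrained inputs. The constants are not optimized, and restarts may call for large inputs. Noise, input limits, state-dependent high-frequency gains and internal dynamics nonlinear in $\eta$ are not treated here.

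## Appendix I

### I.A. Proof of Lemma 1

**Claim (a).** Let $\mathcal Y\subset S$ be a known compact set containing the range of $y_m$. At each $y\in\mathcal Y$, scale the vector of Assumption 1 so that $\nabla h_i^\top a>|\nabla h_i|$ for all active $i$. Take $a=0$ if no constraint is active. On a small neighborhood these inequalities persist and no other constraint is active. Choose the neighborhoods of points other than $y_m(0)$ to exclude $y_m(0)$.

A partition of unity gives a smooth field $\bar n$ with $\bar n(y_m(0))=0$ and
$$\mu_i:=\nabla h_i^\top\bar n-|\nabla h_i|>0\quad\text{on }\mathcal Y\cap\{h_i=0\}.$$
By compactness, there is $a_0>0$ such that $\mu_i\ge a_0$ on $\mathcal Y\cap\{h_i\le a_0\}$. For $y\in\mathcal Y$, $|\nu|<1$ and $0<b\le1$,
$$h_i\big(y+b(\bar n(y)+\nu)\big)\ge h_i(y)+b\mu_i(y)-Cb^2.$$
The right side is positive for all sufficiently small $b>0$, uniformly on $\mathcal Y$. Set $n_S=\bar n(y_m)$ and take $\varepsilon$ small, with $\varepsilon(1+\max_{\mathcal Y}|\bar n|)\le\Delta$.

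**Claim (b).** Write $y_0=y_m(t_0)+b_0(n_S(t_0)+\nu_0)$ as in (2). Choose smooth functions $\sigma_0,\sigma_1$ with values in $[0,1]$. Let $\sigma_1$ be $0$ until $t_0+1$ and $1$ after $t_0+2$. Let $\sigma_0$ be $1$ until $t_0+2$ and $0$ after $t_0+3$. Put
$$c_0=y_m+\sigma_0b_0(n_S+\nu_0),\qquad n=\sigma_1n_S,\qquad \varepsilon_0=\tfrac12\min\{b_0(1-|\nu_0|),\ \varepsilon-b_0\}.$$
For $0<b\le\varepsilon_0$ and $|\nu|<1$,
$$c_0+b(n+\nu)=y_m+b'n_S+(\sigma_0b_0\nu_0+b\nu),\qquad b'=\sigma_0b_0+\sigma_1b\in(0,\varepsilon).$$
The last bracket has norm less than $b_0\le b'$ when $\sigma_0=1$, and less than $\sigma_0b_0+b=b'$ when $\sigma_1=1$. One of these cases always holds. ∎

### I.B. Proof of Lemma 2

Let $x_e=(x,J^\rho u)$. Differentiating (4) $\rho$ times and using (7) gives
$$y^{(r)}=Gv+F(t,x_e).$$
On bounded sets of $x_e$, the function $F$ is bounded and Lipschitz, uniformly in $t$ and over (6). Since $|v|\le1$, for large $k$ we have $|x_e(t)-x_e(0)|\le C/k$ on $[0,t_1]$. Thus $|J^ry|\le C$ and $|y-c_0|\le C/k$ there, and
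$$y^{(r)}=Gv+F(0,x_e(0))+O(1/k).$$

On interval $i$, Rolle's theorem gives a zero of each component of $(y-\pi_i)^{(j)}$ for every $j\le r$. The case $j=r$ gives $|y^{(r)}-\pi_i^{(r)}|\le C/k$ on that interval, and hence $|G_0-G|\le C/k$. Integrating from the other zeros gives
$$|(y-\pi_{m+1})^{(j)}(t_1)|\le Ck^{j-r-1}.$$
Since $J^rc(t_1)=J^r\pi_{m+1}(t_1)$, all claims follow. ∎

### I.C. Proof of Lemma 3

Let $l=\dim\eta$ and $q(s)=\det(sI-Q)$. Multiply the transfer function from $f_2$ to $H\eta$ by $q/L^l$. Both $1-q/L^l$ and $H\operatorname{adj}(sI-Q)/L^l$ are strictly proper with their only pole at $-1$. Therefore
$$H\eta=\sum_{i=1}^{l}L^{-i}(\alpha_iH\eta+N_if_2)+\sum_{i<l}a_it^ie^{-t},$$
where the $a_i$ are linear in $\eta(0)$ and all coefficients are bounded by $C$.

Substitute $H\eta=y^{(\rho)}-Gu-f_1$ on both sides and apply $L^\rho$. The resulting terms are of three kinds.

- The terms in $f$ are linear in the $L^i\psi[y]$ with $\rho-l\le i\le\rho$.
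- We have $L^\rho u=v$. For $1\le i\le l$, the signal $L^{\rho-i}u$ equals $L^{-i}v$ plus terms $t^je^{-t}$ with $j<l$.
- We have $y^{(\rho)}=(L-1)y^{(\rho-1)}$, and $y^{(\rho-1)}$ is a block of $\psi[y]$. Thus $L^\rho y^{(\rho)}-y^{(r)}$, and $L^{\rho-i}y^{(\rho)}$ for $1\le i\le l$, are linear in the first and third blocks of (11).

The coefficients of the exponentials are linear in $x_e$ at the end of the start-up, so Lemma 2 bounds them. Hence $y^{(r)}=Gv+\Theta'\phi$, where $\phi$ consists of the first three blocks of $\Phi[y]$ and $|\Theta'|\le C$. Multiplying by $G_0G^{-1}$ gives (12) with
$$\theta_*=\big(-G_0G^{-1}\Theta',\ k(G_0G^{-1}-I)\big).$$
By Lemma 2, $|\theta_*|\le C$. ∎

### I.D. Estimates on the Regressor

Assume (9). Fix a ball $\mathcal B$, with radius independent of $k$, that contains all points within distance $2$ of the range of $J^rc$.

For $0\le i\le\rho$, the signal $L^i\psi[y_a]$ is a function of $(t,J^ry_a)$ that is Lipschitz on $[0,\infty)\times\mathcal B$. The impulse responses of $L^{-1},\dots,L^{-\kappa}$ are at most $Ce^{-t/2}$. So, as long as $J^ry_a$ and $J^ry_b$ have stayed in $\mathcal B$,
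$$|\Phi[y_a]-\Phi[y_b]|\le C\,\mathcal M|J^r(y_a-y_b)|+k^{-1}|(y_a-y_b)^{(r)}|.\tag{21}$$

By (18), $b^{(j)}$ is $k^{j-r}$ times a fixed linear combination of $\beta_0,\dots,\beta_j$. Hence
$$|J^r(bn)|\le C\bar\beta/k,\qquad |(bn)^{(r)}|\le C(\bar\beta+w).\tag{22}$$
By (19), $\bar\beta\le\mathcal M\bar\beta\le\sqrt k\,w$. As long as $\bar\beta\le\sqrt k$ has held, with $k$ large, we conclude that $|J^r(y_s-c)|\le1$ and
$$|\Phi_s-\Phi[c]|\le Cw/\sqrt k.\tag{23}$$

### I.E. Proof of Theorem 1

The controller state is bounded, so $v$, $\dot\beta_j$ and $\dot W$ are bounded. It follows in turn that $\Phi[c]$, $w$, $\Phi_s$ and $\zeta$ are bounded and Lipschitz in time.

The range of $\Phi_s$ is relatively compact. For nonnegative powers of $L$, this follows from Definition 1. The negative powers take values in the closed convex hull of zero and the range of $\psi[y_s]$, which is compact. The remaining blocks are bounded and finite-dimensional.

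The operators $P(t)$ decrease, so they converge strongly to some $P_\infty\ge0$. For a fixed vector $h$,
$$\frac d{dt}\langle h,Ph\rangle=-\langle Ph,\zeta\rangle^2.$$
Thus $\langle Ph,\zeta\rangle$ is square integrable. It is also Lipschitz, so it tends to zero by Barbalat's lemma. Since $Ph\to P_\infty h$, the bounded Lipschitz signal $\alpha=\langle P_\infty h,\Phi_s\rangle$ satisfies $\mathcal T\alpha\to0$.

Let $t_i\to\infty$. A subsequence of the translates $\alpha(t_i+\cdot)$ converges locally uniformly to a bounded function $\alpha_\infty$ on $\mathbb R$. By dominated convergence,
$$\int_0^\infty kg(kt')\,\alpha_\infty(t-t')\,dt'=0\quad\text{for all }t.$$
Applying the denominator of $\mathcal T$ gives $D(s/k)\alpha_\infty=0$ in the sense of distributions. Since $D$ has no root on the imaginary axis, the only bounded solution is zero. Hence $\alpha\to0$.

As $h$ was arbitrary, $P_\infty\Phi_s\to0$ weakly, and then in norm by compactness. Strong convergence of $P$ is uniform on compact sets, so $P\Phi_s\to0$. Therefore
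$$|W^*\Phi_s|^2=\langle\Phi_s,P\Phi_s\rangle\to0.$$

By (19) and (23),
$$w\le8\gamma\kappa_1|W^*\Phi_s|+Cw/\sqrt k+\mathcal M\bar\beta/\sqrt k.$$
Each filter in (18) has unit gain and $\mathcal M$ has gain $3$. So $\limsup\mathcal M\bar\beta\le3r\limsup w$, and
$$\limsup w\le\frac{C+3r}{\sqrt k}\,\limsup w.$$
For large $k$ this forces $w\to0$, and then $\bar\beta\to0$ and $b\to0$. ∎

### I.F. Proof of Theorem 2

**Proof of Claims (a) and (b).** Let $\tilde\theta=\hat\theta-\theta_*$. Equations (12) and (15) give
$$z^{(r)}+k^rK(s/k)z=d,\qquad d=\tilde\theta\Phi_s-\theta_*(\Phi[y]-\Phi_s).\tag{24}$$
Write $z=z_0+z_1$, where $z_1=k^{-r}\mathcal Td$ has $J^rz_1(0)=0$ and $z_0$ is the free response. Since $n$ vanishes near the initial time, Lemma 2 and the rescaling $t\mapsto kt$ give
$$|z_0^{(j)}|\le Ck^{j-r-1}e^{-kt}\qquad(0\le j\le r).\tag{25}$$

Suppose that the solution exists on $[0,\bar t]$ and that
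$$|d|\le\frac w{2\gamma}\ \text{ on }[0,\bar t),\qquad \bar\beta\le\sqrt k\ \text{ on }[0,\bar t].\tag{26}$$
For large $k$ this holds when $\bar t=0$. We show that both inequalities then hold strictly on $[0,\bar t]$. All constants below are independent of $\bar t$.

*Step 1: the tracking error.* By (18),
$$\beta_j\ge e^{-kt}+\Big(\frac k{s+k}\Big)^{r-j}w.$$
By (13), $|z_1^{(j)}|\le\gamma(s+k)^{-(r-j)}|d|$ for $j<r$. Also, $z_1^{(r)}-d$ is the convolution of $d$ with $kg^{(r)}(k\,\cdot)$. Combining these facts with (25) and (26) gives, for large $k$,
$$|z^{(j)}|\le\tfrac12k^{j-r}\beta_j\quad(j<r),\qquad |z^{(r)}|\le|d|+\tfrac12\beta_{r-1}.\tag{27}$$
In particular, $J^ry$ and $J^ry_s$ lie in $\mathcal B$. By (21),
$$|\Phi[y]-\Phi_s|\le Cw/\sqrt k+|d|/k.\tag{28}$$

*Step 2: bounds independent of $k$.* Since $|J^ry|\le C$, the second equation of (4) and (6) give $|J^\rho\eta|\le C$. Solving the first equation for $u$ and differentiating gives $|J^\rho u|\le C$. Now
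$$L^{-1}v=L^{\rho-1}u-e^{-t}(L^{\rho-1}u)(0),$$
so $|L^{-i}v|\le C$ for $1\le i\le\kappa$, and $|\Phi[c]|\le C$. Equations (18) and (19) yield
$$\sup\bar\beta\le r\max\{1,\sup w\},\qquad \sup w\le C+3k^{-1/2}\sup\bar\beta.$$
For large $k$, it follows with (23) that
$$w,\ \bar\beta,\ |\Phi_s|,\ |\zeta|\le C.\tag{29}$$

*Step 3: the perturbation of the regression.* By (16) and (24),
$$e_a=\tilde\theta\zeta+\omega,\qquad \omega=k^rz_0-\theta_*\mathcal T(\Phi[y]-\Phi_s).$$
The nonzero entries of $\Phi[y]-\Phi_s$ are $k^{-1}z^{(r)}$ and the $L^i\delta$, where
$$\delta=\psi[y]-\psi[y_s]=\sum_{j<\rho}A_jz^{(j)},\qquad A_j=\int_0^1\frac{\partial\psi}{\partial y^{(j)}}\big(t,J^\rho(y_s+\lambda z)\big)\,d\lambda.$$
The $A_j$ and their first $\rho$ time derivatives involve only $J^ry$ and $J^ry_s$, because $r=2\rho$. They are therefore bounded by $C$. Split $\delta=\delta_0+\delta_1$ according to $z=z_0+z_1$, keeping the same $A_j$.

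By (25), the signals $L^i\delta_0$, $k^{-1}z_0^{(r)}$ and $k^rz_0$ have $L^2$ norm at most $C/k$. The $L^2$ gain of $\mathcal T$ does not depend on $k$.

For $\delta_1$, use the identity
$$Az_1^{(l)}=\sum_{j\le l}(-1)^{l-j}\binom lj\big(A^{(l-j)}z_1\big)^{(j)}.$$
It gives $\delta_1=\sum_{j<\rho}(\tilde A_jz_1)^{(j)}$ with $|\tilde A_j|\le C$. Since $J^rz_1(0)=0$, the derivatives can be moved onto the filter without boundary terms:
$$\mathcal TL^i\delta_1=\sum_{j<\rho}\big[T(s/k)(s+1)^is^j\big](\tilde A_jz_1).$$
On the imaginary axis, $|T(s/k)|\le C(1+|s|/k)^{-r}$. The transfer function in brackets thus has $L^2$ gain at most $Ck^{\max(i,0)+j}\le Ck^{r-1}$. The same bound holds for $k^{-1}T(s/k)s^r$. On every interval $[0,t]$ with $t\le\bar t$, we obtain
$$\|\omega\|\le\frac Ck+Ck^{r-1}\|z_1\|\le\frac Ck\big(1+\|k^rz\|\big).\tag{30}$$

*Step 4: validity of the ellipsoid.* By (16),
$$(e_a-k^rz)(t)=\int_0^tkg\big(k(t-t')\big)\big(\hat\theta(t)-\hat\theta(t')\big)\Phi_s(t')\,dt'.$$
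By (17) and (29), $|\dot{\hat\theta}|\le C|e_a|$. The integral is therefore bounded by the convolution of $|e_a|$ with the kernel $t\mapsto C\int_{kt}^\infty|g|$, whose $L^1$ norm is at most $C/k$. For large $k$ we get $\|k^rz\|\le2\|e_a\|$, and then (30) gives $\|\omega\|^2\le1+\|e_a\|^2$.

Let $V=\operatorname{tr}(\tilde\theta P^{-1}\tilde\theta^*)$. By (17),
$$\dot V=-2e_a^\top\tilde\theta\zeta+|\tilde\theta\zeta|^2=|\omega|^2-|e_a|^2.$$
Hence $V\le|\theta_*|^2+1\le\kappa_1^2$ on $[0,\bar t]$. It follows that
$$|\tilde\theta|\le\kappa_1,\qquad |\tilde\theta\Phi[c]|\le\kappa_1|W^*\Phi[c]|\le\frac w{8\gamma}.\tag{31}$$

*Step 5: closing the argument.* Insert (23), (28) and (31) into (24):
$$|d|\le\frac w{8\gamma}+\frac{Cw}{\sqrt k}+\frac Ck|d|.$$
For large $k$ this gives $|d|\le w/(4\gamma)$ on $[0,\bar t]$, and (29) gives $\bar\beta<\sqrt k$. Since $w>0$ and all signals are continuous, (26) holds on the whole maximal interval of existence.

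Steps 1, 2 and 4 bound the plant state, $J^\rho u$, $\hat\theta$, the buffer states and the states of all stable filters. The state of $K(s/k)$ is part of the exponentially stable system (24), whose input $d$ is bounded. These bounds are uniform over (6). The vector field is bounded and Lipschitz on bounded sets, so the solution is global. This proves (a), and (27) with $j=0$ proves (b).

**Proof of Claim (c).** During the start-up, use (9) and (3). Afterwards, $b\le k^{1/2-r}\le\varepsilon_0/2$ for large $k$, so Claim (b) and (10) apply.

**Proof of Claim (d).** Theorem 1 gives $b\to0$. Since $c=y_m$ eventually, $y-y_m\to0$. The signals $x$, $u$ and $\dot u$ are bounded, so $y^{(\rho+1)}$ is bounded by (4). Repeated use of Barbalat's lemma gives $(y-y_m)^{(j)}\to0$ for $j\le\rho$. Since $Q$ is Hurwitz, $\eta-\eta_m\to0$. Comparing (4) with (5) gives $u-u_m\to0$. ∎

## Appendix II

### II.A. A Consequence of Assumption 4

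**Lemma 4.** Let Assumptions 3 and 4 hold, and fix the plant, $x(0)$ and $Y>0$. There is a constant $C_*$ such that every solution with $|y|\le Y$ on $[0,\bar t]$ satisfies
$$\sup_{[0,\bar t]}|x|\le C_*\Big(1+\sup_{[0,\bar t)}|u|\Big).$$

*Proof.* Here constants depend on the plant, $x(0)$ and $Y$. Let $M=1+\operatorname{ess\,sup}_{[0,\bar t]}|y^{(\rho)}|$. Extend $y$ to $[-1,0]$ by its Taylor polynomial of degree $\rho-1$ at zero. On any subinterval of length $\lambda\le1$, Taylor's formula and the equivalence of norms on polynomials give
$$|y^{(j)}|\le C(\lambda^{-j}+M\lambda^{\rho-j})\qquad(j<\rho).$$
Taking $\lambda=M^{-1/\rho}$ gives $|y^{(j)}|\le CM^{j/\rho}$. By (20), $|f|\le CM^{\sigma/\rho}$, and then $|\eta|\le CM^{\sigma/\rho}$. Equation (4) now gives
$$M\le C\sup|u|+CM^{\sigma/\rho}.$$
Since $\sigma<\rho$, we have $M\le C(1+\sup|u|)$. Finally, $|x|\le CM$. ∎

### II.B. Proof of Theorem 3

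**Proof of Claims (a)–(c).** Consider a stage that starts in the corridor. Up to and including its end, one of two conditions holds. During the start-up, $|y-c_0|\le\varepsilon_0/4$ and $n=0$. Afterwards, (9) holds, $|z|\le3b/4$ and $0<b\le\varepsilon_0/2$. Note that $z=0$ when the start-up ends, since that time is an interpolation node.

By (3) and (10), $y(t)\in\mathcal O(t)$ in both cases, whether or not the hypothesis of the stage is true. In particular, the next stage also starts in the corridor.

Within a stage the controller state, and hence $u$, is bounded. Lemma 4 with $Y\ge\sup|y_m|+\Delta$ then bounds $x$. So a stage either ends at a finite time with finite state or lasts forever.

Choose $j_*\ge C_*$ such that $(\rho_{j_*},\psi_{j_*})$ is the pair of the plant and the bounds on the plant in (6) hold with $\kappa=j_*$. This is possible because the pair occurs infinitely often. If stage $j_*$ is reached, Lemma 4 shows that its bound $R$ on the state is correct too. By Lemma 2 and Theorem 2, that stage never ends.

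There are therefore at most $j_*$ stages, and the last one lasts forever. This proves (a) and (b), and (c) follows from Section III.C.

**Proof of Claim (d).** In the last stage, (9) holds, the controller state is bounded and $\bar\beta\le\sqrt k$. Theorem 1 gives $b\to0$, even if the hypothesis of that stage is false. Since $|z|\le3b/4$, we have $y-y_m\to0$.

In this stage $v$ is bounded, so $u$ and $\dot u$ are bounded by (7). Lemma 4 bounds $x$. The argument for Theorem 2(d), applied with the true $\rho$, gives $u-u_m\to0$. ∎

### II.C. Proof of Corollary 1

For each $\rho$, fix an integer $l>m\rho/2+\rho+1$ and let $\mathcal H$ be the Sobolev space $H^l(\mathbb R^{m\rho})$. Let $\mathcal K_\xi\in\mathcal H$ represent evaluation at $\xi$. Its Fourier transform is a constant multiple of $e^{-i\xi\cdot\lambda}(1+|\lambda|^2)^{-l}$. By dominated convergence, $\xi\mapsto\mathcal K_\xi$ is $C^{\rho+1}$.

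For each integer $a\ge0$, the map $\psi_{\rho,a}(\xi)=(1+|\xi|^2)^a\mathcal K_\xi$ is then a regressor, since continuous images of compact sets are compact.

Let $\varphi$ be a scalar component of $f$. For large $a$, polynomial growth of the derivatives gives $\varphi_a=(1+|\cdot|^2)^{-a}\varphi\in\mathcal H$, and
$$\varphi(\xi)=\langle\varphi_a,\psi_{\rho,a}(\xi)\rangle.$$
So Assumption 3 holds with some $\psi_{\rho,a}$. Apply Theorem 3 to the countable list of all pairs $(\rho,\psi_{\rho,a})$. ∎

### II.D. Proof of Proposition 1

Write the plant as in Section V.A. Let $a^*Q=\lambda a^*$ with $a\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $\alpha=a^*\eta$ satisfies
$$\dot\alpha=\lambda\alpha+a^*\Pi y,$$
and stabilizability gives $a^*\Pi\ne0$.

If $\operatorname{Re}\lambda>0$, the safety objective bounds $y$ independently of $\eta(0)$. So $\alpha$ diverges when $|\alpha(0)|$ is large.

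If $\operatorname{Re}\lambda=0$, choose $y_m$ near $y(0)$ so that $e^{-\lambda t}a^*\Pi y_m(t)$ has nonzero time average. For $\lambda\ne0$, add a small sinusoid of frequency $|\lambda|$ in a direction not annihilated by $a^*\Pi$. For $\lambda=0$, let $y_m$ converge to a point not annihilated by $a^*\Pi$. Then $y-y_m\to0$ makes $|\alpha|$ grow linearly. ∎

### II.E. Proof of Proposition 2

Before $t_*$ we have $y_2<1$, so the two closed loops coincide. Suppose that both errors are at most $a$ on $[t_*,t_*+2]$. The outputs then differ by at most $2a$. By Gronwall's inequality, the inputs differ by at most $2a\ell e^{2\ell}$.

On $[t_*+1,t_*+2]$ we have $y_2>2$, so $\psi(y_2)=1$. Integrating the difference of the two equations for $y_1$ over this interval gives $1\le4a+2a\ell e^{2\ell}$. ∎

## References

[1] P. A. Fisher, J. Autenrieb and A. M. Annaswamy, "An error-based safety buffer for safe adaptive control (extended version)," arXiv:2510.23491.

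[2] J. Autenrieb, P. A. Fisher and A. Annaswamy, "Robust safety filters for Lipschitz-bounded adaptive closed-loop systems with structured uncertainties," arXiv:2603.14403.

[3] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," *American Control Conference*, 2020.

[4] B. T. Lopez, J.-J. E. Slotine and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Systems Letters*, vol. 5, 2021.

[5] B. T. Lopez and J.-J. Slotine, "Unmatched control barrier functions: Certainty equivalence adaptive safety," arXiv:2207.13873.

[6] M. H. Cohen, M. Mann, K. Leahy and C. Belta, "Uncertainty quantification for recursive estimation in adaptive safety-critical control," arXiv:2304.01901.

[7] R. Gutierrez and J. B. Hoagg, "Adaptive control barrier functions with vanishing conservativeness under persistency of excitation," arXiv:2411.12899.

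[8] "Adaptive safety with control barrier functions and triggered batch least-squares identifier," arXiv:2408.01738.

[9] Z. Zhao, J. Wang and W. Lan, "Data-driven safe output regulation of strict-feedback linear systems with input delay," arXiv:2601.14089.

[10] S. S. Mousavi, P. Mestres and A. D. Ames, "Functional observers for output-feedback safety with high-order control barrier functions," arXiv:2609.14104.

[11] M. Krstic and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[12] D. E. Miller and E. J. Davison, "An adaptive controller which provides an arbitrarily good transient and steady-state response," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[13] A. Ilchmann, E. P. Ryan and P. Townsend, "Tracking with prescribed transient behavior for nonlinear systems of known relative degree," *SIAM J. Control Optim.*, vol. 46, 2007.

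[14] L. Lanza, "Output feedback control with prescribed performance via funnel pre-compensator," arXiv:2202.06791.

[15] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Systems*, vol. 33, 2021.

[16] T. Berger, C. M. Hackl and S. Trenn, "Asymptotic tracking by funnel control with internal models," arXiv:2310.15544.

[17] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*, Dover, 2005.

[18] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robotics Research*, vol. 9, 1990.

[19] H. K. Khalil, "Adaptive output feedback control of nonlinear systems represented by input-output models," *IEEE Trans. Automatic Control*, vol. 41, 1996.

[20] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automatic Control*, vol. 48, 2003.

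[21] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, 2011.

[22] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[23] N. M. Boffi, S. Tu and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Machine Learning Research*, vol. 23, 2022.

[24] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Systems & Control Letters*, vol. 23, 1994.
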